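\documentclass[11pt]{article}
\usepackage[a4paper, total={6.7in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\He}{\nabla^2 f}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\f{x}} \newcommand{\y}{\f{y}} \newcommand{\z}{\f{z}}
\newcommand{\p}{\f{p}} \newcommand{\q}{\f{q}} \newcommand{\s}{\f{s}}
\newcommand{\g}{\f{g}} \newcommand{\w}{\f{w}} \newcommand{\uu}{\f{u}}
\newcommand{\vv}{\f{v}} \newcommand{\bb}{\f{b}} \newcommand{\M}{\f{M}}

\title{Newton-CR with Segment Search:\\ Near-Optimal Second-Order Complexity beyond Convexity}
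\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim and Roosta showed that a Newton-type method whose subproblems are linear systems, solved inexactly by the conjugate residual (CR) method, minimizes a convex function with Lipschitz Hessian in $\bO(\eps^{-1/2})$ iterations. Accelerated second-order methods lower the exponent to the optimal value $2/7$, but they rely on convexity between arbitrary pairs of points. For star-convex functions, which need to be convex only towards a minimizer, the best second-order bound we know of is still $\bO(\eps^{-1/2})$.

We show that the exponent $2/7$ does not require convexity. For $\gamma$-quasar-convex functions, which for $\gamma=1$ include all convex and star-convex functions with a minimizer, we give a deterministic, Hessian-free descent method that needs $\tilde\bO(\gamma^{-6/7}\eps^{-2/7})$ inexact CR solves. We prove a lower bound that matches this in both $\gamma$ and $\eps$, up to logarithmic factors. The total number of function, gradient and Hessian-vector product evaluations is $\tilde\bO(\gamma^{-1}\eps^{-1/2})$ for a given bound on the Hessian. The sub-level sets may be unbounded. Under quadratic growth, a restarted variant attains the optimal second-order complexity of the strongly convex class, up to logarithmic factors.
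\end{abstract}

\section{Introduction}
We study the unconstrained minimization problem
\begin{align}\label{eq:problem}
    \min_{\x\in\mathbb{R}^d} f(\x),
\end{align}
where $f$ has a Lipschitz continuous Hessian and a minimizer $\x^*$. In high dimension, the most convenient second-order methods for \eqref{eq:problem} are those whose subproblems are linear systems, because a Krylov solver can treat these using only Hessian-vector products.

Lim and Roosta \cite{lim} gave global guarantees for methods of this kind, with CR as the inner solver. If $f$ is convex and has a bounded sub-level set, their method FNCR-reg-LS finds an $\eps$-suboptimal point with $\bO(\eps^{-1/2})$ inexact linear solves \cite[Theorem~2]{lim}. For strongly convex $f$, they obtain superlinear or condition-number-independent linear convergence, and a local quadratic rate.

For convex functions, faster rates are available. Doikov \cite{doikov} obtains $\bO(\eps^{-1/3})$ with one linear solve per iteration. Refinements \cite{carmon22,kovalev} of Monteiro--Svaiter acceleration \cite{ms} attain the lower bound $\Omega(\eps^{-2/7})$ of \cite{arjevani}, and the method of \cite{carmon22} can be run with linear systems and CR. Recent work treats inexact and infrequently updated Hessians \cite{agafonov,chen,zhang}. All these results assume convexity.

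Without acceleration, less is needed. Nesterov and Polyak \cite{np} proved the $\bO(\eps^{-1/2})$ bound for cubic regularized Newton (CRN) on star-convex functions, and global superlinear convergence holds for strongly star-convex functions \cite{optami}. The larger class of quasar-convex functions arises, for instance, in learning linear dynamical systems \cite{hardt}. On this class, first-order methods can be accelerated \cite{guminov,nggd}, and Hinder, Sidford and Sohoni \cite{hss} determined the first-order complexity up to a logarithm. We are not aware of an accelerated second-order rate for either class; see Table~\ref{tab:comparison}. This leads to the following question.

\begin{quote}
\textit{Can a method built on inexact Newton systems reach the optimal second-order rate when the objective is not convex, but only star-convex or quasar-convex?}
\end{quote}

\begin{table}[htbp]
\centering
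\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Methods} & \textbf{Subproblem} & \textbf{Number of Subproblems}\\
\hline
\multicolumn{3}{|c|}{\textbf{Convex}}\\
\hline
FNCR-reg-LS$^*$ \cite{lim} & linear system & $\bO(\eps^{-1/2})$\\
Primal acceleration \cite{doikov} & linear system & $\bO(\eps^{-1/3})$\\
Optimal acceleration \cite{carmon22} & linear system & $\bO(\eps^{-2/7})$\\
Lower bound \cite{arjevani} & second-order query & $\Omega(\eps^{-2/7})$\\
\hline
\multicolumn{3}{|c|}{\textbf{$\gamma$-Quasar-Convex} (star-convex if $\gamma=1$)}\\
\hline
Accelerated gradient$^{**}$ \cite{hss} & first-order query & $\tilde\bO(\gamma^{-1}\eps^{-1/2})$\\
CRN$^{*\dagger}$ \cite{np} & cubic model & $\bO(\gamma^{-3/2}\eps^{-1/2})$\\
\textbf{NCR-SS} (Theorem~\ref{thm:main}) & linear system & $\tilde\bO(\gamma^{-6/7}\eps^{-2/7})$\\
\textbf{Lower bound} (Theorem~\ref{thm:lower}) & second-order query & $\Omega(\gamma^{-6/7}\eps^{-2/7})$\\
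\hline
\end{tabular}
\caption{Complexity of \eqref{eq:problem}; $\tilde\bO$ omits logarithms. (*) Assumes a bounded sub-level set. (**) Assumes a Lipschitz gradient instead of a Lipschitz Hessian. ($\dagger$) For $\gamma<1$, this follows from the bound for gradient-dominated functions.}
\label{tab:comparison}
\end{table}

We show that it can, up to logarithmic factors. In first-order methods, the missing convexity is replaced by a search on the segment between the iterate and a momentum point \cite{nggd}, which can be done by bisection \cite{hss}. Such a search has also been combined with proximal steps, for convex $f$ in \cite{nesterov21} and for quasar-convex $f$ with Lipschitz gradient in \cite{martinez}. In both cases the proximal subproblems are convex. The second-order rate, however, requires a regularization parameter that tends to zero. The proximal subproblems along the segment can then be nonconvex, Newton's method can fail on them, and their solutions can jump.

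Our main observation is that these failures produce descent. Bisection brings any failure next to a successful solve whose objective value is no larger than the current one. Comparing the two reveals negative curvature there, and a step along it gives the decrease that acceleration needs. The use of violated convexity as a source of negative curvature is due to \cite{guilty}; see \cite{liu,royer} for curvature detection inside Krylov solvers. Our rule of doubling and halving the regularization follows \cite{carmon22}.\bigskip

\noindent\textbf{Contributions.}
\begin{enumerate}
\item We introduce Newton-CR with Segment Search (NCR-SS). On $\gamma$-quasar-convex functions it needs $\bO(\gamma^{-6/7}\eps^{-2/7})$ iterations and, up to logarithms, as many inexact linear solves (Theorem~\ref{thm:main}). Compared with \cite[Theorem~2]{lim}, this weakens convexity, removes the bounded sub-level set, and lowers the exponent from $1/2$ to $2/7$. The leading term of the operation count agrees, up to a logarithm, with that of the first-order method of \cite{hss}.
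\item We show that no deterministic second-order method can do better by more than logarithmic factors (Theorem~\ref{thm:lower}).
\item We extend the result to quadratic growth, which covers the strongly convex setting of \cite{lim} and the strongly star-convex setting of \cite{optami} (Corollary~\ref{cor:growth}).
\end{enumerate}
Unlike FNCR-reg-LS, our method uses momentum and solves several systems per iteration, so Table~\ref{tab:comparison} counts every system. If $f$ is known to be convex, the method of \cite{carmon22} avoids our logarithmic factors. The gain over that method lies in the weaker assumption.

Section~\ref{sec:cr} describes the inner solver. Section~\ref{sec:method} presents and analyzes NCR-SS, and Section~\ref{sec:lower} proves the lower bound.\bigskip

\noindent\textbf{Notations and Definitions.}
Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\delta(\x)\triangleq f(\x)-f(\x^*)$ and $\delta_k\triangleq\delta(\x_k)$, and call $\x$ \emph{$\eps$-suboptimal} if $\delta(\x)\le\eps$. As in \cite{lim}, an \emph{operation} is one evaluation of the function, the gradient, or a Hessian-vector product. Arithmetic is exact. From here on, $\bO(\cdot)$ hides only absolute constants.

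\begin{assumption}[Lipschitz Hessian]\label{as:L}
The function $f$ is twice differentiable, and for some $L>0$ we have $\|\He(\x)-\He(\y)\|\le L\|\x-\y\|$ for all $\x,\y$.
\end{assumption}
We use the standard consequences \cite[Lemma~1]{np}
\begin{subequations}
\begin{align}
f(\x+\s)&\le f(\x)+\lr{\nabla f(\x),\s}+\tfrac12\lr{\s,\He(\x)\s}+\tfrac L6\|\s\|^3,\label{eq:taylor_f}\\
\|\nabla f(\x+\s)&-\nabla f(\x)-\He(\x)\s\|\le\tfrac L2\|\s\|^2.\label{eq:taylor_g}
\end{align}
\end{subequations}
They remain true when a quadratic is added to $f$.

\begin{assumption}[$\gamma$-Quasar-Convexity]\label{as:Q}
There are a minimizer $\x^*$ and $0<\gamma\le1$ such that
\begin{align}\label{eq:quasar}
\gamma\,\delta(\x)\le\lr{\nabla f(\x),\x-\x^*}\qquad\text{for all }\x.
\end{align}
\end{assumption}
The case $\gamma=1$ is star-convexity, which is much weaker than convexity. For example, $\|\x\|^3\phi(\x/\|\x\|)$ satisfies both assumptions, with $\gamma=1$, for every smooth $\phi\ge0$ on the unit sphere.

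\section{The Conjugate Residual Method with a Curvature Test}\label{sec:cr}
Let $\M$ be symmetric and let $\K_t\triangleq\mathrm{Span}\{\bb,\M\bb,\dots,\M^{t-1}\bb\}$. As long as $\M$ is positive definite on $\K_t$, the $t$-th CR iterate for $\M\s=-\bb$ is well defined and minimizes $\|\M\s+\bb\|$ over $\K_t$ \cite{saad}. Our matrices may be indefinite, so Algorithm~\ref{alg:cr} also monitors the smallest Ritz value. This value and its Ritz vector can be obtained from the Lanczos process, so $t$ steps cost $\bO(t)$ products with $\M$. We never need to certify that $\M$ is positive definite on the whole space.

\begin{algorithm}[htbp]
\caption{Conjugate Residual with a Curvature Test}\label{alg:cr}
\begin{algorithmic}[1]
\Require $\M$, $\bb$, $\sigma>0$, $0<\omega\le1/2$
\State \textbf{if} $\bb=\f0$ \textbf{then return} the step $\s=\f0$
\For{$t=1,2,\dots$}
\State \textbf{if} some unit $\uu\in\K_t$ has $\lr{\uu,\M\uu}\le\sigma/2$ \textbf{then return} the curvature direction $\uu$
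\State $\s^{(t)}\gets\arg\min_{\s\in\K_t}\|\M\s+\bb\|$ \Comment{One CR iteration}
\State \textbf{if} $\|\M\s^{(t)}+\bb\|\le\omega\sigma\|\s^{(t)}\|$ \textbf{then return} the step $\s=\s^{(t)}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cr}
If $\M\preceq\beta\f I$ and $\beta\ge\sigma$, then Algorithm~\ref{alg:cr} stops within $\bO(\sqrt{\beta/\sigma}\,\ln(1/\omega))$ iterations. A returned step satisfies
\begin{align}\label{eq:cr}
\|\M\s+\bb\|\le\omega\sigma\|\s\|,\qquad \lr{\s,\M\s}\ge\tfrac\sigma2\|\s\|^2,\qquad \|\s\|\le2\|\bb\|/\sigma.
\end{align}
\end{lemma}
\begin{proof}
The first two inequalities follow from the two tests. The vector $\M\s$ is an orthogonal projection of $-\bb$, so $\|\M\s\|\le\|\bb\|$, and the third inequality follows from the second.

Let $n=\lceil2\sqrt{\beta/\sigma}\rceil$, $j=\lceil\log_2(1/\omega)\rceil$ and $t=nj$. Suppose that iteration $t+1$ is reached and finds no curvature direction. The compression $\hat\M$ of $\M$ to $\K_{t+1}$ then has its spectrum in $[\sigma/2,\beta]$, and it agrees with $\M$ on $\K_t$. With $T_n$ the Chebyshev polynomial, put
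\[
P(\lambda)=\frac{\beta\,\bigl(1-T_n(1-2\lambda/\beta)\bigr)}{2n^2\lambda}.
\]
This is a polynomial of degree $n-1$ with $P(0)=1$. On $[\sigma/2,\beta]$ we have $0\le\lambda P(\lambda)\le\sigma/4$, hence $P(\lambda)\le1/2$ and $\lambda P(\lambda)^j\le\omega\sigma/2$. By minimality, the residual $\f e=\M\s^{(t)}+\bb$ satisfies
\[
\|\f e\|\le\|P(\hat\M)^j\bb\|\le\frac{\omega\sigma}2\|\hat\M^{-1}\bb\|\le\frac{\omega\sigma}2\|\s^{(t)}\|+\omega\|\f e\|.
\]
As $\omega\le1/2$, the algorithm would have stopped at iteration $t$. So it stops by iteration $t+1$.
\end{proof}

\section{Newton-CR with Segment Search}\label{sec:method}
NCR-SS (Algorithm~\ref{alg:outer}) maintains an iterate $\x_k$, a momentum point $\vv_k$ and a radius $r_k$. Each iteration searches the segment from $\x_k$ to $\vv_k$ (Algorithm~\ref{alg:search}). The search ends in one of two ways. A \texttt{DES} outcome lowers $f$ by a multiple of $Lr_k^3$. A \texttt{CUT} outcome supplies a small gradient that can be used to move $\vv_k$ towards $\x^*$. We call a \texttt{DES} iteration \emph{turning} if it directly follows a \texttt{CUT} iteration. The momentum point changes only at turning iterations.

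\begin{algorithm}[htbp]
\caption{Newton-CR with Segment Search (NCR-SS)}\label{alg:outer}
\begin{algorithmic}[1]
\Require $\x_0$, $L$, $\gamma$, and any $r_0>0$
\State $\vv_0\gets\x_0$, $A_0\gets0$
\For{$k=0,1,\dots$}
\State Call Algorithm~\ref{alg:search} with $(\x_k,\vv_k,r_k)$ to get $\x_{k+1}$, and also $\g_k$ if the outcome is \texttt{CUT}
\State $r_{k+1}\gets r_k/2$ after \texttt{CUT}, and $r_{k+1}\gets2r_k$ after \texttt{DES}
\If{iteration $k$ is turning}
\State Let $\alpha_k>0$ solve $\alpha_k^2\|\g_{k-1}\|^2=8\gamma^2(A_k+\alpha_k)Lr_k^3$
\State $A_{k+1}\gets A_k+\alpha_k$, \quad $\vv_{k+1}\gets\vv_k-(\alpha_k/\gamma)\,\g_{k-1}$
\Else
\State $A_{k+1}\gets A_k$, \quad $\vv_{k+1}\gets\vv_k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Segment Search}\label{alg:search}
\begin{algorithmic}[1]
\Require $\x$, $\vv$, $r$
\State $D\gets\|\vv-\x\|+5r$, \quad $h\gets\gamma r^2/(256D^2)$, \quad $\xi\gets\gamma hLr^2/128$
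\Statex To \emph{probe $t$} is to call Algorithm~\ref{alg:probe} with $(\y_t,r,\xi)$, where $\y_t=\x+t(\vv-\x)$.
\Statex \textbf{Exit rule:} as soon as a probe returns \texttt{SOL} with a point $\p$ such that $\lr{\nabla f(\p),\p-\vv}\le\gamma Lr^3/2$, \textbf{return} \texttt{CUT}, with $\g=\nabla f(\p)$ and with $\x^+$ the one of $\x,\p$ that has the smaller value of $f$.
\State Probe $1$, then probe $0$
\If{the probe at $0$ did not return \texttt{SOL}}
\State $\q\gets\x$, $b\gets0$
\Else
\State $a\gets0$, $b\gets1$
\While{$b-a>h$}
\State Probe $t=(a+b)/2$
\State \textbf{if} it returns \texttt{SOL} with $\p_t$, and $\Phi_{\y_t}(\p_t)\le f(\x)$, \textbf{then} $a\gets t$ \textbf{else} $b\gets t$
\EndWhile
\State $\q\gets\p_a$
\State \textbf{if} $\|\q-\y_a\|>r$ \textbf{then return} \texttt{DES} with $\x^+=\q$\label{line:far}
\EndIf
\State $\uu\gets$ the direction of the probe at $b$ as seen from $\q$
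\State \Return \texttt{DES}, with $\x^+$ the one of $\q\pm r\uu$ that has the smaller value of $f$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Probe}\label{alg:probe}
\begin{algorithmic}[1]
\Require $\y$, $r$, $0<\xi\le Lr^2/128$
\State $\sigma\gets64Lr$, $\z_0\gets\y$, $\rho_0\gets4r$
\For{$i=0,1,\dots$}
\State Call Algorithm~\ref{alg:cr} with $\M=\He(\z_i)+\sigma\f I$, $\bb=\nabla\Phi_\y(\z_i)$, $\sigma$, and $\omega=L\rho_i/(2\sigma)$
\State \textbf{if} it returns a curvature direction $\uu$ \textbf{then return} \texttt{NEG} with $\uu$
\State $\z_{i+1}\gets\z_i+\s_i$, where $\s_i$ is the returned step
\State \textbf{if} $i=0$ and $\|\s_0\|>4r$ \textbf{then return} \texttt{LNG} with $\p=\z_1$
\State \textbf{if} $L\rho_i^2\le\xi$ \textbf{then return} \texttt{SOL} with $\p=\z_{i+1}$
\State $\rho_{i+1}\gets\rho_i^2/(32r)$
\EndFor
\end{algorithmic}
\end{algorithm}

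A \emph{probe} at $\y$ (Algorithm~\ref{alg:probe}) applies inexact Newton steps of unit step-size to
\[
\Phi_\y(\z)\triangleq f(\z)+\frac\sigma2\|\z-\y\|^2,\qquad\sigma=64Lr.
\]
It returns an almost stationary point (\texttt{SOL}), the endpoint of a first step that is too long (\texttt{LNG}), or a direction of negative curvature (\texttt{NEG}). The \emph{direction of a probe as seen from $\q$} is the returned vector $\uu$ in the \texttt{NEG} case, and $(\p-\q)/\|\p-\q\|$ in the other two cases. The proofs below show that $\p\neq\q$ whenever this direction is used.

The next three lemmas need only Assumption~\ref{as:L}. The first is the usual local analysis of Newton's method, and its proof is in Appendix~\ref{sec:deferred}.

\begin{lemma}\label{lem:probe}
Every point $\z_i$ at which a probe forms a linear system satisfies $\|\z_i-\y\|\le5r$. If the probe returns \texttt{SOL}, then
\begin{align}\label{eq:sol}
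\|\p-\y\|\le5r,\qquad\|\nabla\Phi_\y(\p)\|\le\xi,\qquad\Phi_\y(\p)\le f(\y).
\end{align}
A probe solves $\bO(\ln\ln(Lr^2/\xi))$ systems. If $\|\He\|\le H_0$ within distance $5r$ of $\y$, it uses $\bO(\sqrt{1+H_0/(Lr)}\,\ln(Lr^2/\xi))$ operations.
\end{lemma}

The second lemma says that a probe can fail close to an almost stationary point of $\Phi_\y$ only if $f$ has negative curvature at that point.

\begin{lemma}\label{lem:fail}
Let $\|\q-\y\|\le2r$. Suppose that the probe at $\y$ returns \texttt{NEG}, or that it returns \texttt{LNG} and $\|\nabla\Phi_\y(\q)\|\le32Lr^2$. Then its direction $\uu$ as seen from $\q$ satisfies
\begin{align}\label{eq:neg}
\lr{\uu,\He(\q)\uu}\le-25Lr.
\end{align}
\end{lemma}
\begin{proof}
In the \texttt{NEG} case, $\lr{\uu,\He(\z_i)\uu}\le-\sigma/2=-32Lr$ and $\|\z_i-\q\|\le7r$, which gives \eqref{eq:neg}.

In the \texttt{LNG} case, let $\M=\He(\y)+\sigma\f I$, $\bb=\nabla f(\y)$ and $\w=\p-\q=\s_0-(\q-\y)$. Since $\|\s_0\|>4r$, we have $\|\w\|>\|\s_0\|/2>2r$. By \eqref{eq:cr}, and by \eqref{eq:taylor_g} applied to $\Phi_\y$,
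\[
\|\M\s_0+\bb\|\le2Lr\|\s_0\|\le4Lr\|\w\|,\qquad\|\M(\q-\y)+\bb\|\le32Lr^2+2Lr^2\le17Lr\|\w\|.
\]
Hence $\|\M\w\|\le21Lr\|\w\|$, and so $\lr{\uu,\He(\y)\uu}\le21Lr-\sigma=-43Lr$. Moving from $\y$ to $\q$ adds at most $2Lr$.
\end{proof}

The third lemma is the core of the paper.

\begin{lemma}[Descent or Cut]\label{lem:search}
Algorithm~\ref{alg:search} has the following properties.
\begin{enumerate}
\item[(i)] If it returns \texttt{DES}, then $f(\x^+)\le f(\x)-12Lr^3$.
\item[(ii)] If it returns \texttt{CUT}, then $f(\x^+)\le f(\x)$ and $\|\g\|\le321Lr^2$.
\item[(iii)] If $\|\vv-\x^*\|\le r/2$ for a minimizer $\x^*$, then it returns \texttt{CUT}.
\item[(iv)] The point $\x^+$, and all points where $f$ or its derivatives are evaluated, lie within $5r$ of the segment $[\x,\vv]$. Let $\|\He\|\le H_0$ in this region and let $\ell=\ln(D/(\gamma r))$. Then the search uses $\bO(\ell\ln(2\ell))$ linear systems and function and gradient evaluations, and $\bO(\ell^2\sqrt{1+H_0/(Lr)})$ operations.
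\end{enumerate}
\end{lemma}
\begin{proof}
Since $D\ge5r$, the parameters satisfy
\begin{align}\label{eq:params}
hD\le\frac r{1280},\qquad\xi D\le\frac{\gamma Lr^3}8,\qquad\frac\sigma2hD^2=\frac{\gamma Lr^3}8,\qquad16\,\xi r=\frac{\gamma hLr^3}8.
\end{align}
Suppose the probe at $t$ returns \texttt{SOL} with the point $\p$. By \eqref{eq:sol}, $\nabla f(\p)$ is within $\xi$ of $\sigma(\y_t-\p)$. Thus $\|\nabla f(\p)\|\le5\sigma r+\xi\le321Lr^2$, which proves (ii). Moreover, $\|\p-\vv\|\le D$ and $\p-\vv=(\p-\y_t)-(1-t)(\vv-\x)$, so
\begin{align}\label{eq:slope}
\lr{\nabla f(\p),\p-\vv}\le-(1-t)\,\sigma\lr{\y_t-\p,\vv-\x}+\frac{\gamma Lr^3}8.
\end{align}
In particular, a \texttt{SOL} outcome at $t=1$ always triggers the exit rule.

For (iii), note that $\|\nabla\Phi_\vv(\x^*)\|=\sigma\|\x^*-\vv\|\le32Lr^2$ and $\He(\x^*)\succeq\f0$. By Lemma~\ref{lem:fail} with $\q=\x^*$, the probe at $1$ must return \texttt{SOL}. Part (iv) follows from Lemma~\ref{lem:probe}, because there are $\bO(\ln(1/h))=\bO(\ell)$ probes and $\ln(Lr^2/\xi)=\bO(\ell)$.

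It remains to prove (i). If \eqref{eq:neg} holds and $f(\q)\le f(\x)$, then \eqref{eq:taylor_f} gives
\begin{align}\label{eq:negstep}
\min_\pm f(\q\pm r\uu)\le f(\q)-\tfrac{25}2Lr^3+\tfrac16Lr^3\le f(\x)-12Lr^3.
\end{align}

\noindent\textbf{Case 1: the probe at $0$ does not return \texttt{SOL}.} Here $\q=\x$. A \texttt{NEG} outcome is covered by Lemma~\ref{lem:fail} and \eqref{eq:negstep}. After a \texttt{LNG} outcome, $r\uu=\theta\s_0$ with $\theta=r/\|\s_0\|<1/4$. With $\M=\He(\x)+\sigma\f I$, the bounds \eqref{eq:taylor_f} and \eqref{eq:cr} give
\begin{align*}
f(\x+r\uu)-f(\x)&\le-\theta\bigl(1-\tfrac\theta2\bigr)\lr{\s_0,\M\s_0}+2\theta Lr\|\s_0\|^2+\tfrac16Lr^3\\
&\le-26\,\theta Lr\|\s_0\|^2+\tfrac16Lr^3\le-12Lr^3,
\end{align*}
because $\theta\|\s_0\|^2>4r^2$.\medskip

\noindent\textbf{Case 2: the probe at $0$ returns \texttt{SOL}.} Write $\Phi_t$ for $\Phi_{\y_t}$. The bisection maintains two properties:
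\begin{itemize}
\item the probe at $a$ returned \texttt{SOL}, and $\Phi_a(\p_a)\le f(\x)$;
\item the probe at $b$ either did not return \texttt{SOL}, or has $\Phi_b(\p_b)>f(\x)$.
\end{itemize}
Initially, the first holds by \eqref{eq:sol}, and the second holds because the exit rule was not triggered at $t=1$. At the end, $h/2<b-a\le h$ and $\q=\p_a$ satisfies $f(\q)\le f(\x)-32Lr\|\q-\y_a\|^2$. This proves (i) if the algorithm returns in Line~\ref{line:far}.

Otherwise $\|\q-\y_a\|\le r$. By \eqref{eq:params}, we get $\|\q-\y_b\|\le2r$ and $\|\nabla\Phi_b(\q)\|\le\xi+\sigma hD\le Lr^2$. If the probe at $b$ did not return \texttt{SOL}, then Lemma~\ref{lem:fail} and \eqref{eq:negstep} finish the proof.

So suppose that it returned \texttt{SOL}, with $\Phi_b(\p_b)>f(\x)\ge\Phi_a(\q)$. The point $\q$ did not trigger the exit rule, so \eqref{eq:slope} and $0<1-a\le1$ imply $\sigma\lr{\y_a-\q,\vv-\x}\le-3\gamma Lr^3/8$. Using \eqref{eq:params},
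\[
\Phi_b(\q)-\Phi_a(\q)=(b-a)\,\sigma\lr{\y_a-\q,\vv-\x}+\frac\sigma2(b-a)^2\|\vv-\x\|^2\le-(b-a)\frac{\gamma Lr^3}4\le-16\,\xi r.
\]
Since $\|\q-\p_b\|\le7r$ and $\|\nabla\Phi_b(\p_b)\|\le\xi$, it follows that
\[
\Phi_b(\q)<\Phi_b(\p_b)-16\,\xi r<\Phi_b(\p_b)+\lr{\nabla\Phi_b(\p_b),\q-\p_b}.
\]
Thus $\q\ne\p_b$, and by Taylor's theorem some $\z\in[\q,\p_b]$ has $\lr{\uu,\nabla^2\Phi_b(\z)\uu}<0$. Therefore $\lr{\uu,\He(\q)\uu}<-\sigma+7Lr=-57Lr$, and \eqref{eq:negstep} applies once more.
\end{proof}

\subsection{Quasar-Convex Setting}
In this subsection both assumptions hold, and $R>0$ is any number with $\|\x_0-\x^*\|\le R$. The algorithm does not use $R$. If iteration $k$ returns \texttt{CUT} with the point $\p$, then $\delta_{k+1}\le\delta(\p)$, so \eqref{eq:quasar} and the exit rule give
\begin{align}\label{eq:cut}
\gamma\,\delta_{k+1}\le\lr{\g_k,\p-\x^*}\le\lr{\g_k,\vv_k-\x^*}+\frac{\gamma Lr_k^3}2.
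\end{align}
This is the only use of quasar-convexity in the proof of Theorem~\ref{thm:main}. If $\g_k=\f0$, then $\delta_{k+1}=0$ and no \texttt{DES} iteration can follow. Hence the weights $\alpha_k$ are well defined.

\begin{lemma}\label{lem:potential}
For all $k$, we have $\|\vv_k-\x^*\|\le R$ and $A_k\delta_k\le R^2/2$. Every \texttt{DES} iteration has $r_k<2R$, and
\begin{align}\label{eq:budget}
\sum_{k\ \mathtt{DES}}A_{k+1}Lr_k^3\le\frac{R^2}8.
\end{align}
At every turning iteration,
\begin{align}\label{eq:increment}
\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{\gamma}{1000\sqrt{Lr_k}}.
\end{align}
\end{lemma}
\begin{proof}
Let $E_k=A_k\delta_k+\frac12\|\vv_k-\x^*\|^2$, so that $E_0\le R^2/2$. By Lemma~\ref{lem:search}, a \texttt{CUT} iteration does not increase $E_k$, and a non-turning \texttt{DES} iteration lowers it by at least $12A_{k+1}Lr_k^3$.

At a turning iteration, $\vv_k=\vv_{k-1}$ and $r_{k-1}=2r_k$. Hence \eqref{eq:cut} gives $\lr{\g_{k-1},\vv_k-\x^*}\ge\gamma\delta_k-4\gamma Lr_k^3$. By the choice of $\alpha_k$,
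\[
\tfrac12\|\vv_{k+1}-\x^*\|^2\le\tfrac12\|\vv_k-\x^*\|^2-\alpha_k\delta_k+4\alpha_kLr_k^3+4A_{k+1}Lr_k^3.
\]
Adding $A_{k+1}\delta_{k+1}\le A_{k+1}(\delta_k-12Lr_k^3)$ yields $E_{k+1}\le E_k-4A_{k+1}Lr_k^3$. Summation proves the first two claims and \eqref{eq:budget}. The bound $r_k<2R$ then follows from Lemma~\ref{lem:search}(iii). Finally, $\|\g_{k-1}\|\le1284Lr_k^2$ at a turning iteration, so
\[
\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{\alpha_k}{2\sqrt{A_{k+1}}}=\frac{\gamma\sqrt{2Lr_k^3}}{\|\g_{k-1}\|}\ge\frac\gamma{1000\sqrt{Lr_k}}.\qedhere
\]
\end{proof}

Large radii use up the budget \eqref{eq:budget}, while small radii make $A_k$ grow by \eqref{eq:increment}. Balancing these two effects gives the exponent $2/7$.

\begin{lemma}\label{lem:growth}
If iteration $k$ is the $i$-th \texttt{DES} iteration after the first \texttt{CUT}, then
\begin{align}\label{eq:growth}
i\le3001\,\bigl(LRA_{k+1}/\gamma^3\bigr)^{2/7}.
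\end{align}
Moreover, $\sum_{k\ge0}r_k=\bO(r_0+R/\gamma)$, and there is a ball $\mathcal B$ with center $\x^*$ and radius $\bO(r_0+R/\gamma)$ that contains the $5r_k$-neighborhood of $[\x_k,\vv_k]$ for every $k$.
\end{lemma}
\begin{proof}
Let $J=(LRA_{k+1}/\gamma^3)^{2/7}>0$. Among the $i$ iterations in question, call iteration $j$ large if $A_{j+1}Lr_j^3\ge R^2/J$, and small otherwise. By \eqref{eq:budget}, at most $J/8$ are large.

Split the $i$ iterations into maximal runs of consecutive indices. Each run starts with a turning iteration $j$. During the run, the weight stays equal to $A_{j+1}$ and the radius doubles at each step. With $\bar r_j=(R^2/(JLA_{j+1}))^{1/3}$, the number of small iterations in the run is at most
\[
\max\Bigl\{0,\Bigl\lceil\log_2\frac{\bar r_j}{r_j}\Bigr\rceil\Bigr\}\le2\sqrt{\frac{\bar r_j}{r_j}}\overset{\eqref{eq:increment}}{\le}\frac{2000\,(LR)^{1/3}}{\gamma J^{1/6}}\cdot\frac{\sqrt{A_{j+1}}-\sqrt{A_j}}{A_{j+1}^{1/6}}.
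\]
Over all runs, the last fractions sum to at most $\int_0^{\sqrt{A_{k+1}}}\tau^{-1/3}\,d\tau=\frac32A_{k+1}^{1/3}$. So there are at most $3000J^{7/6-1/6}=3000J$ small iterations, which proves \eqref{eq:growth}.

By \eqref{eq:growth}, the sum of $A_{k+1}^{-1/2}$ over the \texttt{DES} iterations after the first \texttt{CUT} is $\bO(\sqrt{LR/\gamma^3})$, since $\sum_ii^{-7/4}$ converges. Over the same iterations, H\"older's inequality and \eqref{eq:budget} give
\[
\sum r_k\le\Bigl(\sum A_{k+1}r_k^3\Bigr)^{1/3}\Bigl(\sum A_{k+1}^{-1/2}\Bigr)^{2/3}=\bO(R/\gamma).
\]
The radii before the first \texttt{CUT} double and stay below $2R$, so they sum to at most $4R$. Telescoping $r_{k+1}-r_k$ gives $\frac12\sum_{\mathtt{CUT}}r_k\le r_0+\sum_{\mathtt{DES}}r_k$. This proves the bound on $\sum_kr_k$. The last claim follows from $\|\x_{k+1}-\x^*\|\le\max\{\|\x_k-\x^*\|,R\}+5r_k$.
\end{proof}

We set $H_0\triangleq\max_{\x\in\mathcal B}\|\He(\x)\|$. This constant is finite and independent of $\eps$, so no global Lipschitz constant for the gradient is needed.

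\begin{theorem}[Global Complexity of NCR-SS]\label{thm:main}
Let Assumptions~\ref{as:L} and~\ref{as:Q} hold, let $\|\x_0-\x^*\|\le R$, and let $0<\eps\le LR^3\min\{r_0/R,\,R/r_0\}^2$. Put
\[
K\triangleq\Bigl(\frac{LR^3}{\gamma^3\eps}\Bigr)^{2/7},\qquad\Lambda\triangleq\ln(16K).
\]
The values $f(\x_k)$ of NCR-SS are nonincreasing, and the method reaches an $\eps$-suboptimal point within $\bO(K)$ iterations. In total, these iterations use $\bO(K\Lambda\ln\Lambda)$ inexact linear solves and function and gradient evaluations, and
\[
\bO\biggl(\Bigl(K+\frac1\gamma\sqrt{\frac{H_0R^2}\eps}\Bigr)\Lambda^2\biggr)
\]
operations. If $R$ is known, $\eps$-suboptimality is certified within the same bounds.
\end{theorem}
\begin{proof}
Let $r_\eps=\sqrt{\gamma\eps/(322LR)}$. The condition on $\eps$ implies that $K\ge1$ and $r_\eps\le\min\{r_0,R\}$. It also implies that $\ln(1/\gamma)$, $|\ln(r_0/R)|$ and $\ln(R/r_\eps)$ are $\bO(\Lambda)$.

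Call iteration $k$ \emph{final} if $A_{k+1}\ge R^2/(2\eps)$, or if it returns \texttt{CUT} and $r_k\le r_\eps$. This can be checked when $R$ is known. A final iteration has $\delta_{k+1}\le\eps$. In the first case this follows from Lemma~\ref{lem:potential}. In the second, \eqref{eq:cut} gives
\[
\delta_{k+1}\le\frac{321Lr_k^2R}\gamma+\frac{Lr_k^3}2\le\frac{322Lr_\eps^2R}\gamma=\eps.
\]

\noindent\textbf{Iterations.} Suppose that none of the iterations $0,\dots,n-1$ is final. Then $A_n<R^2/(2\eps)$, and $r_k\ge r_\eps/2$ for all $k\le n$. There are $\bO(\Lambda)$ \texttt{DES} iterations before the first \texttt{CUT}, because their radii double and stay below $2R$. By \eqref{eq:growth}, there are at most $3001K$ after it. The number of \texttt{CUT} iterations equals the number of \texttt{DES} iterations plus $\log_2(r_0/r_n)$, and the latter is at most $\bO(\Lambda)$. Hence $n=\bO(K)$. From now on, let $n$ be the first final iteration.\medskip

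\noindent\textbf{Linear systems.} For $k\le n$, the search has $D=\bO(r_0+R/\gamma)$ by Lemma~\ref{lem:growth}, and $r_k\ge r_\eps/2$. So $\ell=\bO(\Lambda)$ in Lemma~\ref{lem:search}(iv), which gives the bound $\bO(K\Lambda\ln\Lambda)$.\medskip

\noindent\textbf{Operations.} By Lemma~\ref{lem:search}(iv), it suffices to show that $\sum_{k\le n}(Lr_k)^{-1/2}=\bO(R/(\gamma\sqrt\eps))$. Split $r_0,\dots,r_n$ into maximal monotone stretches. Each is a geometric progression, so its contribution is at most a constant times that of its smallest radius. That radius is $r_0$, $r_n$, or $r_j$ for a turning iteration $j<n$, and each index serves at most two stretches. By \eqref{eq:increment},
\[
\sum_{k\le n}\frac1{\sqrt{Lr_k}}=\bO\Bigl(\frac1{\sqrt{Lr_\eps}}+\frac{\sqrt{A_n}}\gamma\Bigr)=\bO\Bigl(\frac R{\gamma\sqrt\eps}\Bigr).
\]
The last step uses $(Lr_\eps)^{-1/2}=322^{1/4}K^{-7/8}R/(\gamma\sqrt\eps)$.
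\end{proof}

\begin{remark}
Without Assumption~\ref{as:Q}, NCR-SS still finds approximate stationary points of any $f$ that is bounded below. Let $0<\eta\le321Lr_0^2$ and $\hat r=\sqrt{\eta/(321L)}$. Until a \texttt{CUT} returns $\|\g_k\|\le\eta$, all radii exceed $\hat r/2$. By Lemma~\ref{lem:search}(i), this lasts for at most $\bO(\sqrt L\,(f(\x_0)-\inf f)\,\eta^{-3/2}+\ln(2r_0/\hat r))$ iterations. The exponent $3/2$ is that of the lower bound in \cite{cdhs}.
\end{remark}

\subsection{Extensions to Quadratic Growth}
We now also assume that, for some $\mu>0$,
\begin{align}\label{eq:qg}
\delta(\x)\ge\frac\mu2\|\x-\x^*\|^2\qquad\text{for all }\x.
\end{align}
Strongly convex and strongly star-convex functions satisfy \eqref{eq:qg} and Assumption~\ref{as:Q} with $\gamma=1$.

Without knowing $\mu$, NCR-SS eventually converges at a linear rate per iteration that does not depend on the condition number. Indeed, \eqref{eq:quasar} and \eqref{eq:qg} give $\delta(\p)\le2\|\nabla f(\p)\|^2/(\gamma^2\mu)$, so a \texttt{CUT} iteration has $\delta_{k+1}\le2(321Lr_k^2)^2/(\gamma^2\mu)$. If $r_k\le10^{-6}\gamma^2\mu/L$, this is less than $12Lr_{k+1}^3$, and the next outcome must again be \texttt{CUT}. Such an iteration occurs because $r_k\to0$. From then on, the bound on $\delta_{k+1}$ shrinks by a factor of $16$ at each iteration. When $\mu$ and $R$ are known, restarts give a sharper result.

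\begin{corollary}\label{cor:growth}
Let Assumptions~\ref{as:L} and~\ref{as:Q} and condition \eqref{eq:qg} hold, with $\mu$ and $R\ge\max\{\|\x_0-\x^*\|,\mu/L\}$ known. Let $H_0$ be defined with $r_0=R$, and put
\[
\kappa=\frac{H_0}\mu,\qquad K_\mu=\Bigl(\frac{LR}{\gamma^3\mu}\Bigr)^{2/7},\qquad\Lambda_\mu=\ln(16K_\mu),\qquad\Lambda_\eps=\ln\Bigl(16+\frac{\mu^3}{L^2\eps}\Bigr).
\]
Restarted NCR-SS, followed by inexact Newton steps, finds an $\eps$-suboptimal point with
\[
\bO(K_\mu\Lambda_\mu\ln\Lambda_\mu+\ln\Lambda_\eps)\ \text{ linear systems and }\ \bO\bigl(K_\mu\Lambda_\mu^2+\gamma^{-1}\sqrt\kappa\,\Lambda_\mu^3+\sqrt\kappa\,\Lambda_\eps\bigr)\ \text{ operations.}
\]
\end{corollary}
\begin{proof}
We maintain a point $\x$ with $\|\x-\x^*\|\le R_j$, starting from $R_0=R$. While $R_j>\mu/(8L)$, run NCR-SS from $\x$ with initial radius $R_j$ until it certifies the accuracy $\mu R_j^2/8\le LR_j^3$. By \eqref{eq:qg}, we may then take $R_{j+1}=R_j/2$. There are $\bO(\Lambda_\mu)$ runs, and their values of $K$ decrease geometrically from $\bO(K_\mu)$. Theorem~\ref{thm:main} gives the terms that do not involve $\Lambda_\eps$.

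Now let $R_j\le\mu/(8L)$. Condition \eqref{eq:qg} implies $\He(\x^*)\succeq\mu\f I$, so $\He\succeq\frac78\mu\f I$ within distance $R_j$ of $\x^*$. Call Algorithm~\ref{alg:cr} with $\M=\He(\x)$, $\bb=\nabla f(\x)$, $\sigma=\mu$ and $\omega=LR_j/(2\mu)$. It returns a step $\s$. By \eqref{eq:cr} and \eqref{eq:taylor_g}, the new error $e=\|\x+\s-\x^*\|$ satisfies
\[
\tfrac78\mu e\le\tfrac L2R_j(R_j+e)+\tfrac L2R_j^2.
\]
Hence $e\le R_{j+1}\triangleq4LR_j^2/\mu\le R_j/2$. It follows that $\|\s\|\le2R_j$ and $\|\nabla f(\x+\s)\|\le3LR_j^2$. By local convexity, $\delta(\x+\s)\le3LR_j^2e\le\mu R_{j+1}^2$. The quantity $4LR_j/\mu$ starts this phase in $(1/4,1/2]$ and is squared at each step. So $\bO(\ln\Lambda_\eps)$ steps suffice, and their values of $\ln(1/\omega)$ sum to $\bO(\Lambda_\eps)$. Lemma~\ref{lem:cr} bounds their cost.
\end{proof}

For $\gamma=1$, the number of systems agrees with the lower bound of \cite{arjevani} for strongly convex functions, up to the factor $\Lambda_\mu\ln\Lambda_\mu$ in the first term.

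\section{Lower Bound}\label{sec:lower}
A deterministic second-order method queries points $\z_1,\z_2,\dots$ and receives $f$, $\nabla f$ and the full Hessian at each of them. Each query may depend arbitrarily on the earlier answers, and the output counts as a query. In this model NCR-SS makes $\bO(K\Lambda\ln\Lambda)$ queries. The following construction combines the cubic chain of \cite{arjevani} with a separable nonconvex term, as used for the first-order lower bound of \cite{hss}.

\begin{theorem}\label{thm:lower}
Let $L,R>0$ and $0<\gamma\le1$, and let $N\ge1/\gamma$ be an integer. For every deterministic second-order method started at $\x_0=\f0\in\mathbb R^{3N}$, there is a function satisfying Assumptions~\ref{as:L} and~\ref{as:Q}, with $\|\x^*\|=R$, such that
\[
\delta(\z_t)>10^{-8}\,\frac{LR^3}{\gamma^3N^{7/2}},\qquad t=1,\dots,N.
\]
Hence $\Omega(K)$ queries are necessary whenever $\eps\le c\sqrt\gamma\,LR^3$, for an absolute constant $c>0$.
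\end{theorem}
\begin{proof}
Let $m=\lceil64\gamma N\rceil\le65\gamma N$ and $\Upsilon(w)=1-\max\{0,1-w^2\}^3$. For $\w\in\mathbb R^{2N}$, with $w_0\triangleq0$, define
\[
S(\w)=\sum_{i=1}^{2N}|w_i-w_{i-1}|^3,\qquad F(\w)=S(\w)+\frac1{m^3}\sum_{i=1}^{2N}\Upsilon(w_i).
\]
Then $F\ge0=F(\f0)$. The second derivatives of $|w|^3$ and $\Upsilon$ are Lipschitz with constants $6$ and $48$, and the difference operator has norm at most $2$. So $\nabla^2F$ is $96$-Lipschitz.

We claim that $\lr{\nabla F(\w),\w}\ge\gamma F(\w)$. The left side equals $3S(\w)+m^{-3}\sum_iw_i\Upsilon'(w_i)$. We have $w\Upsilon'(w)\ge0$ for all $w$, and $w\Upsilon'(w)\ge3w^2\ge\Upsilon(w)$ for $|w|\le1/2$. This proves the claim if all $|w_i|\le1/2$.

Otherwise, let $j$ be the first index with $|w_j|>1/2$, let $i<j$ be the last earlier index with $|w_i|\le1/4$, and put $n=j-i$. H\"older's inequality gives $S(\w)\ge1/(64n^2)$, and each of the $n-1$ intermediate coordinates has $w\Upsilon'(w)\ge3/16$. Considering $n\le m$ and $n>m$ separately, we obtain
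\[
\lr{\nabla F(\w),\w}\ge S(\w)+\frac1{32n^2}+\frac{3(n-1)}{16m^3}\ge S(\w)+\frac1{32m^2}\ge S(\w)+\frac{2\gamma N}{m^3}\ge\gamma F(\w),
\]
where the last step uses $\Upsilon\le1$.

Let $\theta=R/\sqrt{2N}$. For a matrix $\f U$ with orthonormal columns $\uu_1,\dots,\uu_{2N}\in\mathbb R^{3N}$, set
\[
f(\x)=\frac{L\theta^3}{96}\,F\bigl(\f1-\f U^\top\x/\theta\bigr),\qquad\x^*=\theta\,\f U\f1.
\]
This function satisfies both assumptions, and $\|\x^*\|=R$.

We choose the columns as the method runs. After query $\z_t$ is made, pick $\uu_t$ orthogonal to $\z_1,\dots,\z_t$ and to the earlier columns. After $N$ queries, pick the remaining columns orthogonal to all queries and earlier columns. Dimension $3N$ suffices for this. At $\z_t$ we then have $w_i=1$ for all $i\ge t$. The first two derivatives of $|w|^3$ vanish at $0$, and those of $\Upsilon$ vanish at $1$. So the answer at $\z_t$ depends only on $\uu_1,\dots,\uu_t$, and the construction is consistent. At every query at least $N$ coordinates $w_i$ equal $1$, and therefore
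\[
\delta(\z_t)\ge\frac{L\theta^3N}{96\,m^3}\ge\frac{LR^3}{96\cdot2^{3/2}\cdot65^3\,\gamma^3N^{7/2}}>10^{-8}\frac{LR^3}{\gamma^3N^{7/2}}.
\]
For the last claim, take $N=\lfloor10^{-16/7}K\rfloor$, which is at least $1/\gamma$ when $c$ is small enough.
\end{proof}

\section{Conclusion}
Theorems~\ref{thm:main} and~\ref{thm:lower} show that, for small $\eps$, the deterministic second-order complexity of $\gamma$-quasar-convex minimization is $(LR^3/(\gamma^3\eps))^{2/7}$ up to logarithmic factors. This complexity is attained by a Hessian-free descent method whose subproblems are linear systems solved inexactly by CR. A factor $\Lambda\ln\Lambda$ separates the two bounds, and we do not know whether it can be removed. The method needs $L$ and $\gamma$ as inputs. We have not optimized its constants or tested it numerically.

\appendix
\section{Deferred Proofs}\label{sec:deferred}
\begin{proof}[Proof of Lemma~\ref{lem:probe}]
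The recursion for $\rho_i$ gives $\rho_i=32r\cdot8^{-2^i}$, so $\sum_i\rho_i<5r$. Suppose the probe does not return \texttt{LNG}. We show by induction that every computed step has $\|\s_i\|\le\rho_i$. This holds for $i=0$. If it holds for $i$, then \eqref{eq:cr} and \eqref{eq:taylor_g} give
\[
\|\nabla\Phi_\y(\z_{i+1})\|\le\tfrac L2\rho_i\|\s_i\|+\tfrac L2\|\s_i\|^2\le L\rho_i^2.
\]
By \eqref{eq:cr}, the next step, if there is one, has $\|\s_{i+1}\|\le2L\rho_i^2/\sigma=\rho_{i+1}$. This proves the claims on distances and on the gradient.

Next, with $\M=\He(\z_i)+\sigma\f I$, the bounds \eqref{eq:taylor_f} and \eqref{eq:cr} give
\[
\Phi_\y(\z_{i+1})-\Phi_\y(\z_i)\le-\tfrac12\lr{\s_i,\M\s_i}+\tfrac L2\rho_i\|\s_i\|^2+\tfrac L6\|\s_i\|^3\le\bigl(-16+\tfrac83\bigr)Lr\|\s_i\|^2\le0.
\]
Hence $\Phi_\y(\p)\le\Phi_\y(\y)=f(\y)$.

Finally, whatever the outcome, the last index $i$ satisfies $2^i=\bO(\ln(Lr^2/\xi))$. The tolerances are $\omega_i=8^{-2^i}/4$, so $\sum_i\ln(1/\omega_i)=\bO(\ln(Lr^2/\xi))$. Lemma~\ref{lem:cr} with $\beta=H_0+\sigma$ gives the number of operations.
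\end{proof}

\end{document}
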